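# The Worst-Case Sample Complexity of k-fold Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case sample complexity of k-component mixtures is determined up to constant factors, for small error and for base classes whose own sample complexity obeys a regular bound. If $d/\gamma^a$ examples suffice to learn a class to each error $\gamma$, then its mixtures can be learned to error $\varepsilon$ from $O(dk\log(k/\varepsilon)/\varepsilon^{a+1})$ examples in total variation (for fixed $a>1$) and from $O(dk\log(k/\varepsilon)/\varepsilon^{a})$ examples in Hellinger distance (for fixed $a>2$). Some classes require this many. If total variation distances within the class are witnessed, up to a constant factor, by a concept class of VC dimension $d$, then $O(dk\log(k/\varepsilon)\log(1/\varepsilon)/\varepsilon^2)$ examples suffice. This too is tight when the factor is at least 6.

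**Keywords:** density estimation, sample complexity, mixtures, VC dimension, sample compression

## 1 Distribution Classes and Sample Complexity

A **distribution class** is a nonempty set of probability distributions on a measurable space. We identify distributions with their densities under any common dominating measure. For $p\in\{1,2\}$, let

$$D_p(f,g):=\frac12\int\bigl|f^{1/p}-g^{1/p}\bigr|^p,\qquad \rho_p:=D_p^{1/p}.$$

The metric $\rho_1$ is the **total variation distance**, and $\rho_2$ is the **Hellinger distance**. Once $p$ is fixed, we write $\rho$ for $\rho_p$.

A class $\mathcal F$ is **learnable to error $\gamma$ from $n$ examples** if some randomized procedure, given at most $n$ independent examples from any $g\in\mathcal F$, returns with probability at least $2/3$ a distribution $h$ such that $\rho(h,g)\le\gamma$. The output need not lie in $\mathcal F$, and running time is ignored. For $\alpha\ge1$, the learner is **$\alpha$-agnostic** if for every distribution $g$ it achieves $\rho(h,g)\le\alpha\rho(g,\mathcal F)+\gamma$ with the same probability.

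For a concept class $\mathcal A$ of measurable sets and a signed measure $\nu$, let $\|\nu\|_{\mathcal A}:=\sup_{A\in\mathcal A}|\nu(A)|$. For $\kappa\ge1$, we say that $\mathcal A$ **$(\kappa,\gamma)$-discriminates** $\mathcal F$ if

$$\rho_1(f,f')\le\kappa\|f-f'\|_{\mathcal A}+\gamma\qquad\text{for all }f,f'\in\mathcal F.$$

For example, the **Yatracos class** of sets $\{f>f'\}$ is a $(1,0)$-discriminator. A discriminator of VC dimension $d$ yields a learner with total variation error $O(\gamma)$ that uses $O(\kappa^2d/\gamma^2)$ examples [8, 16].

## 2 k-fold Mixtures

The **$k$-fold mixture** of $\mathcal F$ is the class

$$\mathcal F^k:=\Bigl\{\sum_{i=1}^k w_if_i \Bigm| f_i\in\mathcal F,\ w_i\ge0,\ \sum_i w_i=1\Bigr\}.$$

How many more examples are needed to learn a combination of $k$ simple objects than to learn one? For unions of concepts, the worst-case factor is $\Theta(k\log k)$. The upper bound is due to Blumer *et al.* [4] and the lower bound to Eisenstat and Angluin [11]. It is attained in VC dimension 2 [10] and by halfspaces [7].

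For mixtures, Chan *et al.* [5] give a general polynomial bound over finite domains. The best general bound we know is that of Ashtiani, Ben-David, and Mehrabian [2]. In total variation it is $O(k\log k\cdot m/\varepsilon^2)$, where $m$ examples suffice to learn $\mathcal F$ agnostically to error $\varepsilon$ with failure probability $O(1/k)$. For a Yatracos class of VC dimension $d$, this gives $\tilde O(dk/\varepsilon^4)$. The exponent 4 has been lowered to 2 for Gaussians by Ashtiani *et al.* [1], and for VC-subgraph families of densities by Lecestre [14].

We find the exact worst-case order. Call $b:(0,1]\to[1,\infty)$ **regular** if it is nonincreasing and $b(\gamma/2)\le Kb(\gamma)$ for some constant $K$ and all $\gamma$. Let

$$M_b(k,\varepsilon):=\frac{k\log(k/\varepsilon)}{\varepsilon^2}\sum_{j=0}^{\lceil\log(1/\varepsilon)\rceil}b(2^{-j}).$$

The implied constants in the following two theorems depend only on $K$.

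**Theorem 1.** *Let $p\in\{1,2\}$, let $b$ be regular, and measure error by $\rho_p$.*

*(a) Suppose that for every $\gamma\in(0,1]$, the class $\mathcal F$ is learnable to error $\gamma$ from $b(\gamma)/\gamma^p$ examples. Then for all $k\ge2$ and $\varepsilon\le1/2$, the class $\mathcal F^k$ is learnable to error $\varepsilon$ from $O(M_b(k,\varepsilon))$ examples. If the learners for $\mathcal F$ are $\alpha$-agnostic, the learner for $\mathcal F^k$ is $O(\alpha)$-agnostic.*

*(b) There is a class $\mathcal F$ on a countable set that is $O(1)$-agnostically learnable to every error $\gamma$ from $O(b(\gamma)/\gamma^p)$ examples, and such that for all $k\ge2$ and $\varepsilon\le2^{-24}$, learning $\mathcal F^k$ to error $\varepsilon$ requires $\Omega(M_b(k,\varepsilon))$ examples.*

**Theorem 2.** *Let $b$ be regular, and measure error in total variation.*

*(a) Suppose that for every $\gamma\in(0,1]$, the class $\mathcal F$ has a $(\kappa,\gamma)$-discriminator of VC dimension at most $b(\gamma)$. Then for all $k\ge2$ and $\varepsilon\le1/2$, the class $\mathcal F^k$ is $O(\kappa)$-agnostically learnable to error $\varepsilon$ from $O(\kappa^2M_b(k,\varepsilon))$ examples.*

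*(b) There is a class $\mathcal F$ that has a $(6,\gamma)$-discriminator of VC dimension $O(b(\gamma))$ for every $\gamma$, and such that for all $k\ge2$ and $\varepsilon\le2^{-24}$, learning $\mathcal F^k$ to error $\varepsilon$ requires $\Omega(M_b(k,\varepsilon))$ examples.*

The main special cases are as follows, for $d\ge1$ and fixed $a$.

| Distance | Hypothesis on $\mathcal F$ for every $\gamma$ | Worst-case order for $\mathcal F^k$ |
|---|---|---|
| total variation | $O(d/\gamma^a)$ examples, $a>1$ | $dk\log(k/\varepsilon)/\varepsilon^{a+1}$ |
| Hellinger | $O(d/\gamma^a)$ examples, $a>2$ | $dk\log(k/\varepsilon)/\varepsilon^{a}$ |
| Hellinger | $O(d/\gamma^2)$ examples | $dk\log(k/\varepsilon)\log(1/\varepsilon)/\varepsilon^{2}$ |
| total variation | $(6,\gamma)$-discriminator of VC dimension $O(d)$ | $dk\log(k/\varepsilon)\log(1/\varepsilon)/\varepsilon^{2}$ |

In particular, a class can be learnable in total variation at the rate $n^{-1/2}$ while its two-component mixtures are learnable only at the rate $(\log n/n)^{1/3}$, and no greater loss is possible. Under the hypotheses of the last three rows, mixing costs only a factor of $k$ and logarithms.

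## 3 Preliminaries

We write $\log$ for the binary logarithm and $x_+$ for $\max(x,0)$, and we make the usual measurability assumptions on learners and suprema. Both $D_1$ and $D_2$ are at most 1, are jointly convex, and do not increase on passing to marginals. The integrand of $D_2$ is pointwise at most that of $D_1$.

We use four standard facts.

**Counting.** If $0<\lambda\le1$, a set with at most $s/\lambda$ elements has at most $(e/\lambda)^s$ subsets of size at most $s$.

**Selection** ([8, 16] for $p=1$; [3] for $p=2$). Given $N\ge2$ distributions $q_1,\dots,q_N$ and $O(\log N/\eta^2)$ examples from an arbitrary $P$, one can, with probability at least $9/10$, choose $q_i$ such that $\rho(P,q_i)\le C\min_\ell\rho(P,q_\ell)+\eta$. Here $C$ is an absolute constant.

**Dudley's bound** (see [8]). If $\mathcal A$ has VC dimension at most $d$, where $d\ge1$, then for fixed points $x_1,\dots,x_s$ and independent uniform signs $\xi_i$,
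$$\mathbb E\sup_{A\in\mathcal A}\Bigl|\sum_i\xi_i1_A(x_i)\Bigr|\le C_0\sqrt{ds},$$
where $C_0$ is an absolute constant.

**Fano's inequality** (see [6]). Suppose that each of $N$ distributions has Kullback–Leibler divergence at most $\delta$ nats from a fixed distribution. If $n$ examples identify each of them with probability at least $2/3$, then $n\delta+\ln2\ge\frac23\ln N$.

## 4 Desired Properties of the Learner

As in [1, 2], the learner builds a list of candidate components from subsets of its examples and then selects among their mixtures. Its sample complexity is governed by the logarithm of the length of the list. We keep the list short by building it one scale at a time, in the spirit of local entropy arguments [3, 13].

A **level-$j$ refiner of cost $c\ge1$** for a set $\mathcal G$ of distributions is a randomized procedure. It receives a distribution $q$, a number $0<\lambda\le2^{-pj}$, and examples from an unknown distribution $P$, and it has the following properties.

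1. It uses at most $c/\lambda$ examples.
2. It outputs a list of at most $\lambda^{-c}$ distributions.
3. For each $g\in\mathcal G$ and $w>0$ such that
$$wg\le P,\qquad w2^{-pj}\ge\lambda,\qquad \rho(q,g)\le2^{1-j},$$
the list contains a distribution within $2^{-j}$ of $g$ with probability at least $1/3$.

The next lemma reduces the upper bounds to the construction of refiners.

**Lemma 3.** *Let $J\ge1$ and $k\ge2$. If $\mathcal F$ has a level-$j$ refiner of cost $c_j$ for each $j=1,\dots,J$, then $\mathcal F^k$ is learnable to error $O(2^{-J})$ from*
$$O\Bigl(k\,4^J(J+\log k)\sum_{j=1}^Jc_j\Bigr)$$
*examples. If for some $\beta\ge1$ each level-$j$ refiner works for $\{g\mid\rho(g,\mathcal F)\le2^{-j}/\beta\}$, then the learner is $O(\beta)$-agnostic.*

*Proof.* Let $\lambda:=2^{-pJ}/k$ and $R:=\lceil3\ln(10kJ)\rceil$. The learner proceeds as follows.

1. Let $L_0$ consist of one arbitrary distribution.
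2. For $j=1,\dots,J$, draw $R$ fresh batches of $\lfloor c_j/\lambda\rfloor$ examples. Run the level-$j$ refiner on every $q\in L_{j-1}$ with every batch, using independent internal randomness. Form $L_j$ by adding all outputs to $L_{j-1}$.
3. With fresh examples and $\eta:=2^{-J}$, apply Selection to all mixtures of $k$ members of $L_J$ whose weights are multiples of $\lambda$.

We have $|L_j|\le(1+R\lambda^{-c_j})|L_{j-1}|$, and both $R$ and $\log(1/\lambda)$ are $O(J+\log k)$. Hence $\log|L_J|=O((J+\log k)\sum_jc_j)$. Step 3 considers at most $(|L_J|(1+1/\lambda))^k$ mixtures, and Step 2 uses at most $R\sum_jc_j/\lambda$ examples. Both steps therefore respect the stated sample bound.

To bound the error, write the source of the examples as $P=\sum_iw_ig_i$, with at most $k$ terms and all $w_i>0$. If $P\in\mathcal F^k$, take $g_i\in\mathcal F$ and, for the first assertion, $\beta:=1$. We choose a decomposition for general $P$ at the end.

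Let $j_i$ be the largest $j\in\{1,\dots,J\}$ such that
$$w_i2^{-pj}\ge\lambda\qquad\text{and}\qquad\rho(g_i,\mathcal F)\le2^{-j}/\beta,$$
or 0 if there is none. Both conditions then hold for $1\le j\le j_i$. The member of $L_0$ is within 1 of $g_i$. Suppose that $j\le j_i$ and that $L_{j-1}$ has a member within $2^{1-j}$ of $g_i$. Conditionally on the earlier rounds, $L_j$ fails to have a member within $2^{-j}$ of $g_i$ with probability at most $(2/3)^R\le1/(10kJ)$. So with probability at least $9/10$, there are $q_i\in L_J$ such that for all $i$,

$$\rho(g_i,q_i)\le2^{-j_i}\le\max\bigl\{2^{-J},\ 2(\lambda/w_i)^{1/p},\ 2\beta\rho(g_i,\mathcal F)\bigr\}.$$

Convexity of $D_p$ and the identity $k\lambda=2^{-pJ}$ give

$$\rho\Bigl(P,\sum_iw_iq_i\Bigr)\le3\cdot2^{-J}+2\beta\Bigl(\sum_iw_i\,\rho(g_i,\mathcal F)^p\Bigr)^{1/p}.\tag{1}$$

Rounding the weights to multiples of $\lambda$ moves the mixture by at most $k\lambda$ in $D_1$, and hence by at most $2^{-J}$ in $\rho$. When $P\in\mathcal F^k$, the last term of (1) vanishes, so the learner has error $O(2^{-J})$ with probability at least $4/5$.

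For general $P$, we use a variant of the decomposition in [2]. Choose $Q=\sum_iv_if_i\in\mathcal F^k$ with $\rho(P,Q)\le\rho(P,\mathcal F^k)+2^{-J}/\beta$. Let $\pi_i:=v_if_i/Q$ where $Q>0$ and $\pi_i:=1/k$ elsewhere. Define $w_i$ and $g_i$ by $w_ig_i:=\pi_iP$. The distributions $(w_ig_i)_i$ and $(v_if_i)_i$ on pairs (index, point) have the same conditional law of the index given the point, so their distance is $\rho(P,Q)$. Passing to marginals gives $\rho(v,w)\le\rho(P,Q)$. By the triangle inequality,

$$\Bigl(\sum_iw_iD_p(g_i,f_i)\Bigr)^{1/p}=\rho\bigl((w_ig_i)_i,(w_if_i)_i\bigr)\le\rho(P,Q)+\rho(v,w)\le2\rho(P,Q).$$

Substituting into (1) gives error $O(\beta)\rho(P,\mathcal F^k)+O(2^{-J})$. □

## 5 The Refiners

Once a good approximation $q$ to a component $g$ is known, most of a sample from $g$ can be simulated using $q$. Only a few points have to be found among the examples from $P$.

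An **$s$-patch** of a tuple $Y=(Y_1,\dots,Y_n)$ from $Z_1,\dots,Z_N$ is a tuple obtained by overwriting at most $s$ entries of $Y$, from left to right, with a subsequence of $Z_1,\dots,Z_N$. If $n,N\le s/\lambda$, there are at most $(e/\lambda)^{2s}$ such patches.

**Lemma 4.** *Let $wg\le P$ and $\tau:=\rho_1(q,g)$. Let $Y\sim q^n$, and let $Z_1,Z_2,\dots$ be independent examples from $P$, independent of $Y$. With additional randomness, one can overwrite a set $I$ of entries of $Y$ with a subsequence of the $Z_\ell$ so that the resulting tuple $X$ satisfies the following.*

- *The pairs $(X_i,Y_i)$ are independent and identically distributed, with $X_i\sim g$.*
- *$\mathbb E|I|=n\tau$.*
- *The index of the last $Z_\ell$ used has expectation at most $n/w$.*

*Proof.* If $\tau=0$, take $X:=Y$. Otherwise, independently put each $i$ in $I$ with probability $(1-g(Y_i)/q(Y_i))_+$. Then $\Pr[i\in I]=\tau$, and the entries that are not overwritten contribute density $\min(g,q)$.

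Independently keep each $Z_\ell$ with probability $w(g-q)_+/P$ evaluated at $Z_\ell$, which is at most 1. The kept points are independent with density $(g-q)_+/\tau$, and the gaps between their indices have mean $1/(w\tau)$. Overwrite the entries in $I$ with the first $|I|$ kept points. The pairs $(X_i,Y_i)$ are then independent and identically distributed, and $X_i$ has density $\min(g,q)+(g-q)_+=g$. Since $I$ is independent of the gaps, the last index used has expectation $n\tau/(w\tau)$. □

A refiner does not know $g$, so it tries all patches. In the next proof we also use rejection sampling of whole tuples, as in message compression [12], to deal with differences that are small in Hellinger distance but not in total variation.

**Lemma 5.** *Let $j,n\ge1$ and $s:=\lceil2^{-pj}n\rceil$. If $\mathcal F$ is learnable to error $2^{-j-1}$ from $n$ examples, then $\mathcal F$ has a level-$j$ refiner of cost $O(s)$. If the learner is $\alpha$-agnostic, the refiner works for $\{g\mid\rho(g,\mathcal F)\le2^{-j}/(2\alpha)\}$.*

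*Proof.* The refiner generates $\lceil440e^{48s}\rceil$ independent tuples from $q^n$ and draws $\lfloor20s/\lambda\rfloor$ examples from $P$. It runs the learner on every $320s$-patch of every generated tuple, using one independent random seed for all runs, and lists the results. Since $n\le s/\lambda$ and $\lambda\le1/2$, the list has length at most $\lceil440e^{48s}\rceil(e/\lambda)^{640s}=\lambda^{-O(s)}$.

Fix $g$ and $w$ as in the definition of a refiner, and let $\delta:=D_2(g,q)$. Then $\delta\le D_p(g,q)\le4\cdot2^{-pj}$, so
$$n\delta\le4s\qquad\text{and}\qquad n/w\le s/\lambda.$$
Define
$$\tau:=\int(g-2q)_+,\qquad q':=\min(g,2q)+\tau q.$$
The function $q'$ is a probability density. Since $x^2-2y^2\le2(x-y)^2$ for all real $x,y$, we have

$$\rho_1(g,q')\le\tau\le4\delta.\tag{2}$$

The ratios $q'/q$ and $\min(g,2q)/q$ differ by a constant, so they have the same variance under $q$. Thus

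$$\int\frac{(q')^2}{q}-1\le\int\frac{(\min(g,2q)-q)^2}{q}\le(1+\sqrt2)^2\int(\sqrt g-\sqrt q)^2\le12\delta.$$

It follows that the likelihood ratio $\Lambda$ of $(q')^n$ to $q^n$ has mean at most $e^{48s}$ under $(q')^n$.

Let $\nu$ be $(q')^n$ conditioned on $\Lambda\le20e^{48s}$. By Markov's inequality, $\nu$ is within $1/20$ of $(q')^n$ in total variation, and $\nu\le22e^{48s}q^n$. Rejection sampling from a sequence of independent $q^n$-tuples therefore produces a tuple with law $\nu$ whose index has mean $22e^{48s}$. This index exceeds $440e^{48s}$ with probability at most $1/20$. Hence there is a tuple $Y\sim(q')^n$, independent of the examples and the seed, that equals one of the generated tuples with probability at least $9/10$.

Apply Lemma 4 to $Y$, with $q'$ in place of $q$, to obtain $X\sim g^n$. By (2), $\mathbb E|I|\le16s$. The probability that $|I|>320s$ is at most $1/20$, and so is the probability that the last index used exceeds $20s/\lambda$. Thus the refiner runs the learner on $X$ with probability at least $4/5$. On $X$, the learner returns a distribution within $2^{-j}$ of $g$ with probability at least $2/3$. Both events occur with probability at least $2/3-1/5>1/3$. □

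A discriminator permits a cheaper refiner, because it suffices to estimate $g-q$ with constant relative accuracy.

**Lemma 6.** *Let $p=1$, $j\ge1$, $d\ge1$, and $\gamma:=2^{-j}$. If $\mathcal A$ has VC dimension at most $d$ and $(\kappa,\gamma/4)$-discriminates $\mathcal F$, then there is a level-$j$ refiner of cost $O(\kappa^2d)$ for $\{g\mid\rho_1(g,\mathcal F)\le\gamma/(16\kappa)\}$.*

*Proof.* Let $\eta:=\gamma/(16\kappa)$, $n:=\lceil C_1\kappa^2d/\gamma\rceil$, and $s:=\lceil\gamma n\rceil$, where $C_1$ is a sufficiently large absolute constant. The refiner generates $Y\sim q^n$ and draws $\lfloor10s/\lambda\rfloor$ examples. For every $20s$-patch $X$ of $Y$, it forms the signed measure

$$\hat g:=q+\frac1n\sum_{i=1}^n(\delta_{X_i}-\delta_{Y_i}),$$

where $\delta_x$ is the point mass at $x$. It lists some $\hat f\in\mathcal F$ that minimizes $\|\hat f-\hat g\|_{\mathcal A}$ up to an additive $\eta$. The list has length at most $(e/\lambda)^{40s}$, so the cost is $O(s)=O(\kappa^2d)$.

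Fix $g$ and $w$, and let $X$ and $I$ be given by Lemma 4. Then $\mathbb E|I|\le2\gamma n\le2s$ and $n/w\le s/\lambda$, so $X$ is among the patches tried with probability at least $4/5$. For this $X$, we have $\mathbb E\hat g(A)=g(A)$, and the summands with $i\notin I$ vanish. Symmetrization and Dudley's bound give

$$\mathbb E\|\hat g-g\|_{\mathcal A}\le\frac2n\,\mathbb E\sup_{A\in\mathcal A}\Bigl|\sum_{i\in I}\xi_i\bigl(1_A(X_i)-1_A(Y_i)\bigr)\Bigr|\le\frac{4C_0}{n}\sqrt{d\,\mathbb E|I|}\le\frac{\eta}{10}.$$

With probability at least $7/10$, therefore, $X$ is tried and $\|\hat g-g\|_{\mathcal A}\le\eta$.

On this event, choose $f\in\mathcal F$ with $\rho_1(f,g)\le2\eta$. Then $\|f-\hat g\|_{\mathcal A}\le3\eta$, so $\|\hat f-\hat g\|_{\mathcal A}\le4\eta$ and $\|\hat f-f\|_{\mathcal A}\le7\eta$. Hence $\rho_1(\hat f,g)\le7\kappa\eta+\gamma/4+2\eta\le\gamma$. □

The upper bounds now follow from Lemma 3 with $J:=\lceil\log(1/\varepsilon)\rceil+O(1)$. For Theorem 1(a), Lemma 5 supplies $c_j=O(b(2^{-j-1}))$, with $\beta=2\alpha$ in the agnostic case. For Theorem 2(a), Lemma 6 supplies $c_j=O(\kappa^2b(2^{-j-2}))$ and $\beta=16\kappa$. Since $b$ is regular, the shifts of its argument and the $O(1)$ extra terms change $\sum_jb(2^{-j})$ by a factor that depends only on $K$.

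## 6 Desired Properties of the Hard Class

A **$(T,\theta)$-cube** is a family of distributions $P_\omega$, indexed by $\omega\in\{0,1\}^T$, that agree outside $T$ fixed disjoint pairs of points. Each pair has mass $1/(8T)$, divided in the proportions $(1+\theta)/2$ and $(1-\theta)/2$. The corresponding bit of $\omega$ determines which point is heavier. Reversing a pair of mass $z$ contributes $z\theta$ to $D_1$ and $z(1-\sqrt{1-\theta^2})$ to $D_2$. In either case,

$$\text{the contribution to }D_p\text{ lies between }z\theta^p/2\text{ and }z\theta^p.\tag{3}$$

Fix $p\in\{1,2\}$ and positive integers $b_0\le b_1\le\cdots$. Section 7 gives a class $\mathcal F$ on a countable set with the following properties.

1. For every integer $\ell\ge0$, the class $\mathcal F$ is 1000-agnostically learnable to error $31\cdot2^{-\ell}$ from $50\cdot2^{p\ell}b_\ell$ examples.

2. If $p=1$, then for every $\ell\ge0$, the sets with at most $b_\ell$ points $(6,3\cdot2^{-\ell})$-discriminate $\mathcal F$.

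3. Let $k\ge2$ be a power of 2, let $J\ge12$ be a multiple of 4, and let
$$T:=k\,(\log k+J/4)\sum_{J/2<j\le J}b_j.$$
Then $\mathcal F^k$ contains at least $2^{T/4}$ members of some $(T,2^{-J})$-cube.

The first two properties make $\mathcal F$ easy to learn. The third makes its mixtures hard to learn.

**Lemma 7.** *Let $T\ge48$ and $0<\theta\le1/2$. Any class containing at least $2^{T/4}$ members of a $(T,\theta)$-cube requires at least $T/(3\theta^2)$ examples to learn to error $2^{-12}\theta$.*

*Proof.* A Hamming ball of radius $T/64$ contains at most $(64e)^{T/64}\le2^{T/8}$ strings. We can therefore greedily choose at least $2^{T/8}$ of the members so that any two indices differ in at least $T/64$ bits. By (3), any two chosen members satisfy $D_p\ge\theta^p/1024$, and hence $\rho\ge\theta/1024$. A learner with error $2^{-12}\theta$ thus identifies each of them with probability at least $2/3$.

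Let $P_*$ be the distribution that divides every pair equally. The Kullback–Leibler divergence of $P_\omega$ from $P_*$ is at most $\sum_x(P_\omega(x)-P_*(x))^2/P_*(x)=\theta^2/8$. Fano's inequality gives
$$n\theta^2/8\ge(T/12-1)\ln2\ge(T/16)\ln2,$$
which implies the bound. □

## 7 The Construction

Each member of the class carries a faint message together with conspicuous keys that spell out the same message. A learner for one member reads the keys. In suitable mixtures the keys cancel exactly, and only the faint messages remain. We place many independent copies of this device on disjoint sets of points, as in the tagged union of [11, 15].

Fix $k$ and $J$ as in Property 3, and let

$$t:=2^{J/4},\qquad r:=\log(kt),\qquad\theta:=2^{-J},\qquad B:=\sum_{J/2<j\le J}b_j.$$

For each **level** $j$ with $J/2<j\le J$, create $b_j$ **tables**, numbered $1,\dots,b_j$. Each table has $k$ rows and $t$ columns. Its $kt$ **cells** are points of the domain, named by the strings in $\{0,1\}^r$. A table $u$ at level $j$ has **weight** $\mu_u:=2^{-pj}/b_j$. For each row index $i$, also create one **anchor** point and, for each table $u$, a group of $r$ **message pairs** of points.

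Let $i$ be a row index, and let $\sigma$ choose in each table $u$ a cell $\sigma_u$ outside row $i$, called the **key**. Define the distribution $f_{i,\sigma}$ as follows.

- In table $u$, put mass $\mu_u$ on every cell of row $i$. Then, in the column of $\sigma_u$, move this mass from row $i$ to $\sigma_u$.
- Give each of the $r$ message pairs of $(i,u)$ mass $1/(8rB)$, divided in the proportions $(1\pm\theta)/2$ according to the corresponding bit of the name of $\sigma_u$.
- Put all remaining mass on the anchor of $i$.

The tables receive total mass $t\sum_{J/2<j\le J}2^{-pj}\le2^{-J/4}\le1/8$, and the message pairs receive $1/8$. The anchor therefore has mass at least $3/4$, independently of $\sigma$. Let $\mathcal F$ consist of all the distributions $f_{i,\sigma}$ for all choices of $(k,J)$, with a separate domain for each choice.

For two key assignments belonging to the same anchor, let $\Delta(\sigma,\sigma'):=\sum_{u:\,\sigma_u\ne\sigma'_u}\mu_u$. If the keys in table $u$ differ, its cells contribute at most $2\mu_u$ to $D_p$. By (3), its message pairs contribute at most $\theta^p/(8B)\le\mu_u$. Hence

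$$D_p(f_{i,\sigma},f_{i,\sigma'})\le3\Delta(\sigma,\sigma').\tag{4}$$

**Property 1.** Let $n:=50\cdot2^{p\ell}b_\ell$. The learner looks for an anchor that accounts for more than half of its $n$ examples. If there is none, it answers arbitrarily. Otherwise the anchor determines $k$, $J$, and $i$. In each table $u$, the learner takes $\hat\sigma_u$ to be a most frequent cell outside row $i$. It returns $f_{i,\hat\sigma}$.

Let the examples come from an arbitrary $g$. Choose $f=f_{i,\sigma}$ with $\rho(g,f)\le\rho(g,\mathcal F)+2^{-\ell}/1000$, and let $\eta:=D_p(g,f)$. It suffices to achieve error $1000\rho(g,f)+30\cdot2^{-\ell}$. This is automatic if $\eta>1/1000$. Otherwise $g$ gives the anchor of $f$ mass at least $2/3$, because
$$\tfrac12\bigl(\sqrt{3/4}-\sqrt{2/3}\bigr)^2>1/1000.$$
By Hoeffding's inequality, the learner finds this anchor with probability at least $1-e^{-n/18}\ge9/10$. For the analysis, define $\hat\sigma$ with respect to this anchor whether or not it is found.

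Let $x_u:=g(\sigma_u)$, and let $y_u$ be the total $g$-mass of the other cells of table $u$ outside row $i$. The corresponding masses under $f$ are $\mu_u$ and 0. Call $u$ **damaged** if $x_u<\mu_u/2$ or $y_u>\mu_u/8$. A damaged table contributes at least
$$\min\bigl\{\tfrac12(1-1/\sqrt2)^2,\ \tfrac1{16}\bigr\}\mu_u\ge\mu_u/24$$
to $D_2(g,f)\le\eta$. So the damaged tables have total weight at most $24\eta$.

For an undamaged table, let $N$ count the examples at $\sigma_u$, and let $N'$ count those at its other cells outside row $i$. Then

$$\Pr[\hat\sigma_u\ne\sigma_u]\le\Pr[N'\ge N]\le\mathbb E\,2^{N'-N}=(1+y_u-x_u/2)^n\le e^{-n\mu_u/8}.$$

The tables at level $j$ have total weight $2^{-pj}$. If $j\le\ell$, then $b_j\le b_\ell$, so $n\mu_u/8\ge2^{p(\ell-j)}$. Consequently,

$$\mathbb E\,\Delta(\sigma,\hat\sigma)\le24\eta+2^{-p\ell}\sum_{x\in\{1,2,4,\dots\}}xe^{-x}+\sum_{j>\ell}2^{-pj}\le24\eta+2\cdot2^{-p\ell}.$$

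By (4) and Markov's inequality, $D_p(f,f_{i,\hat\sigma})\le360\eta+30\cdot2^{-p\ell}$ with probability at least $4/5$. Thus, with probability at least $7/10$, the output is within $361\rho(g,f)+30\cdot2^{-\ell}$ of $g$.

**Property 2.** Two members with different anchors differ by at least $3/4$ on a one-point set, which suffices. Now let $f=f_{i,\sigma}$ and $f'=f_{i,\sigma'}$ share an anchor. For each number $m\le b_\ell$, consider the tables numbered $m$, at levels at most $\ell$, in which the keys differ. If there are any, take the one $u$ of least level and put $\sigma_u$ in $A$.

The set $A$ has at most $b_\ell$ points. Each of its cells $\sigma_u$ has mass $\mu_u$ under $f$ and mass 0 under $f'$. Weights decrease by a factor of at least 2 from each level to the next, and the tables at levels above $\ell$ have total weight at most $2^{-\ell}$. Hence
$$\Delta(\sigma,\sigma')\le2\bigl(f(A)-f'(A)\bigr)+2^{-\ell},$$
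and Property 2 follows from (4).

**Property 3.** For each table, choose a perfect matching between the first $k/2$ rows and the last $k/2$ rows, and label each edge with a column. If rows $i$ and $i'$ are joined by an edge labeled $c$, give row $i$ the key $(i',c)$ and row $i'$ the key $(i,c)$. Doing this in every table defines key assignments $\sigma^1,\dots,\sigma^k$. Consider the mixture
$$\frac1k\sum_{i=1}^kf_{i,\sigma^i}.$$

Matched rows exchange their mass in one column, so every cell of table $u$ has mass exactly $\mu_u/k$, whatever the matchings and labels. The masses of the anchors are also fixed. There are $T=krB$ message pairs, each of mass $1/(8T)$. All these mixtures therefore lie in one $(T,\theta)$-cube.

The message pairs determine the keys, so distinct choices give distinct mixtures. Since $m!\ge m^{m/2}$ and $t\ge2$, the number of choices for one table is

$$(k/2)!\,t^{k/2}\ge(k/2)^{k/4}(2t)^{k/4}=2^{kr/4}.$$

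The $B$ tables together give at least $2^{T/4}$ mixtures, which proves Property 3.

It remains to deduce the lower bounds. Given a regular $b$, take $b_j:=\lceil b(2^{-j})\rceil$. Property 1 with $\ell:=\lceil\log(31/\gamma)\rceil$ provides the learners required in Theorem 1(b). When $p=1$, Property 2 with $\ell:=\lceil\log(3/\gamma)\rceil$ provides the discriminators required in Theorem 2(b), since the sets with at most $b_\ell$ points have VC dimension $b_\ell=O(b(\gamma))$.

Given $k\ge2$ and $\varepsilon\le2^{-24}$, let $k'$ be the largest power of 2 not exceeding $k$. Let $J$ be the largest multiple of 4 with $2^{-J}\ge2^{12}\varepsilon$. Then $J\ge12$ and $J>\log(1/\varepsilon)-16$. Since $b_j$ is nondecreasing and $b$ is regular,

$$\sum_{J/2<j\le J}b_j\ge\frac13\sum_{j=0}^Jb_j=\Omega\Bigl(\sum_{j=0}^{\lceil\log(1/\varepsilon)\rceil}b(2^{-j})\Bigr).$$

Also $\log k'+J/4=\Omega(\log(k/\varepsilon))$, and the value of $T$ for $(k',J)$ is at least $2\cdot4\cdot6=48$. By Property 3 and Lemma 7, learning $\mathcal F^{k'}\subseteq\mathcal F^k$ to error $\varepsilon$ requires at least $4^JT/3=\Omega(M_b(k,\varepsilon))$ examples. Theorems 1 and 2 are now proved.

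## 8 Discussion

Theorem 2(a) transfers bounds proved with discriminators from a class to its mixtures, without using any geometry of the class. For Gaussians in $\mathbb R^n$, the Yatracos class has VC dimension $O(n^2)$, and we recover the $\tilde O(kn^2/\varepsilon^2)$ bound of [1]. For log-concave densities in fixed dimension $n$, Diakonikolas, Kane, and Stewart [9] construct $(O(1),\gamma)$-discriminators of VC dimension $\tilde O(\gamma^{-(n+1)/2})$. We obtain $\tilde O(k\varepsilon^{-(n+5)/2})$ examples for their mixtures, where [2] obtains $\tilde O(k\varepsilon^{-(n+9)/2})$.

The lower bound of Theorem 2 uses $\kappa=6$, and a gap remains for Yatracos classes, where $\kappa=1$. The concept class of Eisenstat and Angluin [11] gives a lower bound in that case. For $d\ge5$ and large $k$, it has VC dimension at most $d$ on $\Omega(dk\log k)$ points, it contains every singleton, and every subset of the points is a disjoint union of at most $k$ concepts. Let $\mathcal F$ consist of the uniform distributions on its nonempty concepts. Each Yatracos set is a concept or a difference of two concepts, so the Yatracos class has VC dimension $O(d)$. The class $\mathcal F^{2k+1}$ contains a whole cube with $T=\Omega(dk\log k)$: use $k$ components for the heavier points, $k$ for the lighter points, and one for a spare point carrying the remaining mass. Lemma 7 then gives $\Omega(dk\log k/\varepsilon^2)$ for small $\varepsilon$. This matches Theorem 2(a) for each fixed small $\varepsilon$, but we do not know the correct logarithmic dependence on $\varepsilon$ when $\kappa=1$.

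Our bounds are worst-case over classes, and particular classes can have easier mixtures. They concern examples only, since the learner of Lemma 3 searches a list that is in general exponentially long.
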